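# Near-Optimal Bounds on the Cuts Preserved by Local Edge-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pemmaraju and Sardeshmukh observed that sampling the edges of a simple $n$-vertex graph according to the degrees of their endpoints preserves all cuts of size at least $n$. This paper determines how far that threshold can be lowered if the decision about an edge may depend on everything within $r$ hops of it. Suppose that $kn$ edges are kept in expectation and that the graph is $\lambda$-edge-connected. We show that the threshold is
$$T=\min\left\{\frac{M}{\lambda^{\lceil r/2\rceil-1}},\ \frac{M^2}{\lambda^{r}}\right\},\qquad M=\frac{n}{k^r},$$
up to a polylogarithmic factor in $k$. For general graphs this is $n/k^r$. For fixed $r$, a near-linear sample can preserve *all* cuts once the edge-connectivity reaches about $n^{2/(r+1)}$, and not before.

The lower bound allows shared randomness. It holds for every $r$ if the sampler knows only a polynomial upper bound on $n$, and for $r\in\{1,2,3,5\}$ even if it knows $n$. The upper bound samples edges independently and does not restrict local computation. We also give a local sampler for weighted graphs that keeps $O(kn\log^3 n)$ edges and leaves only $O(n\log^2 n/k^r)$ further candidates for the minimum spanning tree. This too is optimal up to a polylogarithmic factor in $k$.

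## 1 Introduction

A common way to solve a graph problem under bandwidth constraints is to collect a sparse random sample of the edges at one node, and then collect the few edges that the sample fails to account for. Sampling by edge-connectivity preserves every cut [BK96, FHHP11], but edge-connectivity is a global quantity. Pemmaraju and Sardeshmukh [PS14] proposed a local substitute: keep the edge $\{u,v\}$ with probability $c\log^2 n/\min\{\deg u,\deg v\}$. This sample meets every cut of size at least $n$, so only $O(n)$ edges join its components. They used it to compute a minimum spanning tree (MST) in $O(\log\log\log n)$ rounds on the Congested Clique.

The round complexity of MST has since dropped to $O(\log^* n)$ [GP16] and then to $O(1)$ [JN18, Now21]. The sampling theorem has also been sharpened. Holm et al. [HKTZZ19] proved that $k\ge c\log n$ random edges per vertex leave $O(n/k)$ inter-component edges in expectation, and that this is tight for that rule. Chen and Chen [CC26] extended the bound to all $k\ge2$. Lee [Lee14] used degree-based sampling to approximate cuts with additive error. At the other extreme, a polylogarithmic number of hops suffices to preserve every cut [KX16].

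This leaves open what local information is worth between the two extremes. Does it help an edge to see two hops, or ten? We answer this for every radius, sample size and edge-connectivity.

### 1.1 Main Results

An *$r$-local sampler* decides about each edge from its $r$-hop view, and it has *budget* $k$ if it keeps at most $k$ edges per vertex in expectation. Degree-based sampling is 1-local. Precise definitions are in Subsection 1.3. Let
$$T(k)=\min\left\{\frac{M}{\lambda^{\lceil r/2\rceil-1}},\ \frac{M^2}{\lambda^{r}}\right\},\qquad\text{where } M=\frac n{k^r}.$$
Note that $T(k)\ge\lambda$ if $\lambda\le M^{2/(r+1)}$, and $T(k)\le\lambda$ if $\lambda\ge M^{2/(r+1)}$. For simple graphs with $O(\log n)$-bit IDs we prove the following.

- **Lower bound (Theorems 5 and 6).** Suppose $T(1024k)\ge\lambda$. Every $r$-local sampler with budget $k$ misses, with probability at least $3/4$, all edges of a cut of size at least $T(1024k)$ in some $\lambda$-edge-connected $n$-vertex graph. Here the budget must hold on graphs with up to $n^4$ vertices. For $r\in\{1,2,3,5\}$ it need only hold on $n$-vertex graphs.

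- **Upper bound (Theorem 14).** For $k=\Omega(r\log n)$ there is an $r$-local sampler with budget $O(k\epsilon^{-2}\log^3n)$ that, with high probability, approximates all cuts within a factor $1\pm\epsilon$ and an additive term $4T(k)$. The additive term disappears if $\lambda\ge M^{2/(r+1)}$. The sampler does not know $\lambda$.

- **MST (Theorem 18).** For weighted graphs there is an $r$-local sampler with budget $O(k\log^3 n)$ that, with high probability, leaves only $O(n\log^2n/k^r)$ unsampled edges that are light for the minimum spanning forest of the sample. In the model of the lower bound, budget $k$ can force the loss of $n/(1024k)^r$ MST edges.

Since $T(tk)\le T(k)/t$ for $t\ge1$, the first two results match up to a polylogarithmic factor in the budget when $\epsilon$ is constant and $r=O(\log n)$. The first four radii give the following values. An even radius has two regimes and an odd radius has one.

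| $r$ | $M$ | Threshold $T$, while $T\ge\lambda$ | All cuts preserved once $\lambda$ reaches |
|---|---|---|---|
| 1 | $n/k$ | $M$ | $M$ |
| 2 | $n/k^2$ | $\min\{M,\ M^2/\lambda^2\}$ | $M^{2/3}$ |
| 3 | $n/k^3$ | $M/\lambda$ | $M^{1/2}$ |
| 4 | $n/k^4$ | $\min\{M/\lambda,\ M^2/\lambda^4\}$ | $M^{2/5}$ |

In particular, fix $0<\gamma<1$ and consider samplers that know only the upper bound $n^4$ on the number of vertices. With a polylogarithmic budget, they can sparsify all $n^\gamma$-edge-connected graphs if and only if $r\ge 2/\gamma-1$.

These results concern the information available within $r$ hops. We do not bound local computation, and we make no claim about rounds on the Congested Clique.

### 1.2 Local Sampling and High-Girth Graphs

**Hiding a cut.** An edge of a high-girth graph cannot tell locally whether it is a bridge. This idea underlies lower bounds for distributed spanners [DGPV08] and for local spanning subgraphs [LMRRS17]. Replacing edges by bicliques, as Bodwin et al. [BDPV18] did for fault-tolerant spanners, turns the bridge into a larger cut. For even $r$ we use unbalanced bicliques. The two sides of the hidden cut then have different sizes, and many cuts can share most of the larger side. This produces the two regimes.

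**Counting edges in small local cuts.** The closest earlier result is the Moore-type bound of Bodwin, Dinitz and Robelle [BDR22] for edge fault-tolerant spanners. Combined with [FHHP11], it lets a sampler that knows $n$ preserve all cuts at connectivity about $n^{2/(r+1)}$ for odd $r$. For even $r$ it gives $n^{2/r}$, which is no gain over degrees when $r=2$. Our counting lemma uses actual cuts in the view, where they use sets that block short cycles, and it gives the right exponent for both parities. It also shows that the neighborhoods involved are hard to cut off, which is what controls the additive error. Entropy proofs of Moore bounds are due to Babu and Radhakrishnan [BR14], following Alon, Hoory and Linial [AHL02].

### 1.3 Preliminaries

**Cuts.** Graphs are simple and logarithms are to base 2. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. For an edge $e$, let $\lambda_e$ be the smallest size of a cut containing $e$. An edge of $G$ is *inter-component* if its endpoints lie in different components of the sample $\hat G$.

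**Local samplers.** Vertices have distinct IDs in $\{1,\dots,2^L\}$, where $L$ is a known integer. Fix $r\ge1$. Let $G\langle u\rangle$ be the union of all walks of length at most $r$ that start at $u$. The *view* of $e=uv$ is $G\langle e\rangle=G\langle u\rangle\cup G\langle v\rangle$. Every closed walk of length at most $2r$ through $u$ or $v$ lies in this view.

An *$r$-local sampler* decides whether to keep $e$ as a function of $e$, its view (with IDs and any edge weights), and a random string shared by all edges. It has *budget* $k$ if, on every graph with such IDs, it keeps at most $k|V|$ edges in expectation.

This covers every $(r-1)$-round algorithm with unbounded messages in which nodes start with their neighbors' IDs and select incident edges. Conversely, our samplers can be run in $r$ such rounds. Like the rule of [PS14], they depend on the number of vertices only through a bound on its logarithm.

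**Sampling by connectivity.** When edges are kept independently with probabilities $p_e$, let $\hat w(A)$ be the sum of $1/p_e$ over the kept edges of $A$.

**Theorem 1 (Fung et al. [FHHP11]).** *There is a constant $c\ge6$ with the following property. Let $0<\epsilon\le1/2$ and $\rho=c\epsilon^{-2}L^2$. Suppose the edges of a graph with at most $2^L$ vertices are kept independently with probabilities $p_e\ge\min\{1,\rho/\lambda_e\}$. Then with probability at least $1-2^{-4L}$, every $S$ satisfies $\hat w(\partial S)\in(1\pm\epsilon)|\partial S|$.*

The usual statement has failure probability inverse polynomial in the number of vertices. Adding isolated vertices gives the form above.

Suppose now that the hypothesis holds only outside a fixed edge set $B$. Applying the theorem with probability 1 on $B$ shows that, with the same probability,
$$\Big|\,\hat w(\partial S\setminus B)+|\partial S\cap B|-|\partial S|\,\Big|\le\epsilon|\partial S|\qquad\text{for all }S.\tag{1}$$

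## 2 Hiding Large Cuts from Local Edge-Sampling

This section proves the lower bound using two graphs. In the first, all edges have the same view, so the budget forces edges with that view to be kept rarely. In the second, edges with that view form many disjoint cuts.

Fix $k\ge1$ and positive integers $r,\lambda,n$. In this section $M=n/(1024k)^r$, and we assume $\lambda\le M^{2/(r+1)}$. Let $K$ be the power of 2 with $32k\le K<64k$, and let $D$ be the power of 4 with $\lambda\le D<4\lambda$. Put $Q=n/(K^rD^{r/2})$. Since $n/K^r\ge16^rM$,
$$Q\ \ge\ 8^rM/\lambda^{r/2}\ \ge\ 8\sqrt\lambda\ \ge\ 4\sqrt D.\tag{2}$$
For odd $r$, let $b=\sqrt D$. For even $r$, let $b$ be the largest power of 2 not exceeding $\min\{D,Q/4\}$. Let $a=D/b$. In both cases $a$ and $b$ are powers of 2 with $1\le a\le b\le Q/4$.

**Definition 2 (blow-up).** Consider a bipartite graph whose nodes are *$a$-nodes* and *$b$-nodes*. Its *blow-up* replaces each $x$-node by $x$ vertices, for $x\in\{a,b\}$, and each edge by a complete bipartite graph. The $D$ edges that replace one edge form a *bundle*.

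Let $R$ be the following tree. A *central edge* joins an $a$-node to a $b$-node, both of depth 0. Every $x$-node of depth less than $r$ has $Kx-1$ children of the other type. Removing the central edge leaves an *$a$-half* and a *$b$-half*, named after their roots. In the blow-up of $R$, all edges of the central bundle have the same view up to isomorphism. Call this view $\tau$.

Fix an $r$-local sampler. Let $p$ be the probability that it keeps an edge with view $\tau$ when the vertices receive uniformly random distinct IDs. This number does not depend on the rest of the graph.

### 2.1 A Graph in Which All Edges Look Alike

**Lemma 3.** *There is a $KD$-regular graph $\Gamma$ with at most $(KD)^{2r}\le n^4$ vertices in which every edge has view $\tau$. Hence, if $2^L\ge n^4$ and the sampler has budget $k$, then $pD\le1/16$.*

*Proof.* Let $d=Kb$. By a theorem of Erdős and Sachs [ES63], there is a $d$-regular graph with girth at least $2r+1$ and at most $4d^{2r-1}$ nodes. Its bipartite double cover has girth at least $2r+2$. Call the nodes on one side $b$-nodes. Split each node on the other side into $b/a$ nodes of degree $Ka$, and call these $a$-nodes. Splitting does not decrease the girth, so the view of every edge is a copy of $R$.

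Let $\Gamma$ be the blow-up. It is $KD$-regular. Walks in $\Gamma$ project to walks in the underlying graph, so every edge of $\Gamma$ has view $\tau$. The number of vertices is at most
$$8d^{2r-1}b\le d^{2r}\le(KD)^{2r}\le(K^rD^{r/2})^4\le n^4.$$
Averaging the budget over random IDs gives $pKD/2\le k$, so $pD\le 2k/K\le 1/16$. ∎

### 2.2 A Graph with Many Hidden Cuts

Let $g=\lfloor Q/(4a)\rfloor\ge1$. Build a graph $G^*$ from $g$ copies of the blow-up of $R$ in three steps.

1. In each copy, put a clique on the depth-$r$ vertices of the $a$-half.
2. Identify the corresponding depth-$r$ vertices of the $b$-halves of all the copies.
3. Add new vertices until there are $n$. Put one clique on the new vertices together with the identified ones.

**Lemma 4.** *$G^*$ is a well-defined $\lambda$-edge-connected graph. Each central bundle is the entire boundary of its $a$-half, and all its edges have view $\tau$.*

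*Proof.* We first check that there are at most $n$ vertices after Step 2. The number of vertices at depth $j$ of an $x$-half is at most
$$h_j(x)=\begin{cases}K^jD^{j/2}x&j\text{ even},\\ K^jD^{(j+1)/2}&j\text{ odd}.\end{cases}$$
We have $h_{j+1}(x)\ge Kh_j(y)$ for all $x,y\in\{a,b\}$. We also have $h_r(x)=nx/Q$ for both parities, because $x=\sqrt D$ when $r$ is odd. So each copy has at most $2h_r(a)+2h_{r-1}(b)\le3na/Q$ vertices of its own, and at most $nb/Q\le n/4$ vertices are shared. The total is at most $3n/4+n/4=n$.

Next consider a cut with fewer than $D$ edges. Every clique has more than $D$ vertices, so the cut splits no clique. A vertex of depth $j<r$ has at least $(K-1)D$ neighbors at depth $j+1$ of its half. By downward induction on $j$, it lies on the same side as the clique of that half. Each half therefore lies on one side of the cut. A central bundle has $D$ edges, so the two halves of a copy lie on the same side. Thus the cut is trivial, and $G^*$ is $D$-edge-connected.

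Finally, a walk from an endpoint of a central edge needs $r$ steps to reach depth $r$. Within $r$ steps it uses no clique edge and no edge of another copy, so the view is $\tau$. The claim about boundaries is immediate from the construction. ∎

**Theorem 5.** *Let $k\ge1$, $2^L\ge n^4$ and $\lambda\le\big(n/(1024k)^r\big)^{2/(r+1)}$. For every $r$-local sampler with budget $k$ there is a $\lambda$-edge-connected $n$-vertex graph in which, with probability at least $3/4$, some cut of size at least $T(1024k)$ contains no sampled edge.*

*Proof.* Give $G^*$ random distinct IDs. By Lemmas 3 and 4, each central bundle contains a sampled edge with probability at most $pD\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the central bundles contain no sampled edge. Some fixed assignment of IDs achieves this probability.

Let $S$ be the union of the $a$-halves of the missed bundles. Then $\partial S$ contains no sampled edge. Since $g\ge Q/(8a)$, we have $|\partial S|\ge gD/2\ge Qb/16$. If $r$ is odd, then
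$$\frac{Qb}{16}=\frac{n}{16K^rD^{(r-1)/2}}\ge\frac{16^rM}{2^{r+3}\lambda^{(r-1)/2}}\ge\frac M{\lambda^{(r-1)/2}}.$$
If $r$ is even, then $b=D$ or $b>Q/8$. By (2) and $r\ge 2$,
$$\frac{Qb}{16}\ge\min\left\{\frac{QD}{16},\frac{Q^2}{128}\right\}\ge\min\left\{\frac M{\lambda^{r/2-1}},\frac{M^2}{\lambda^r}\right\}.$$
In both cases $|\partial S|\ge T(1024k)$. ∎

### 2.3 Samplers That Know the Number of Vertices

**Theorem 6.** *Suppose that $r\in\{1,2,3,5\}$ or $(256k\lambda)^{2r}\le n$. Then Theorem 5 holds with $2^L\ge n$ in place of $2^L\ge n^4$, even if the budget is required only on graphs with exactly $n$ vertices.*

*Proof.* It suffices to find a graph $\Gamma$ as in Lemma 3 with at most $n$ vertices. Indeed, disjoint copies of $\Gamma$ then cover at least $n/2$ vertices, and we leave the other vertices isolated. The budget gives $pD\le4k/K\le1/8$, which is all that the proof of Theorem 5 uses.

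If $(256k\lambda)^{2r}\le n$, the graph of Lemma 3 is small enough. In the other cases we blow up a smaller bipartite graph with degrees $Ka$ and $Kb$ and girth at least $2r+2$. Let $q=Kb$, which is a power of 2.

For $r=1$, use $K_{q,q}$. For $r=3,5$, Benson [Ben66] gives a $(q+1)$-regular bipartite graph of girth $2r+2$ with $1+q+\dots+q^r$ nodes on each side, and we delete a perfect matching from it. In these cases the blow-up has at most $4q^rb=4h_r(b)\le n$ vertices.

For $r=2$, choose $I\subseteq\mathbb F_q$ with $|I|=Ka$. The $b$-nodes are the points of $I\times\mathbb F_q$, the $a$-nodes are the $q^2$ non-vertical lines, and the edges are the incidences. There is no 4-cycle, and the blow-up has $2K^2Db=2h_2(b)\le n$ vertices. ∎

Extending Theorem 6 to any other fixed $r$, for all parameters, would prove Erdős's girth conjecture for that $r$. To see this, order the edges by their IDs and discard every edge that comes last on some cycle of length at most $2r$. This sampler is $r$-local and preserves connectivity. Taking $\lambda=1$ and $k=n^{1/r}/1024$, it would have to exceed the budget on some $n$-vertex graph. Its output there would have girth greater than $2r$ and $\Omega(n^{1+1/r})$ edges.

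## 3 Cut Approximation via Local Edge-Sampling

This section gives a sampler that matches Theorem 5. Sampling by connectivity within the view would be safe, but it keeps every edge of a high-girth graph. Our sampler pays for a small cut in the view only if an endpoint could also be cut off together with few other vertices. We show that few edges pass this test, and that few edges which fail it really have low connectivity.

Fix $k\ge rL$ and $0<\epsilon\le1/2$, and let $\rho$ be as in Theorem 1.

**Definition 7 (weak edge, spread, confined edge).** An edge $e=uv$ is *$D$-weak* if some cut $F_e$ of the graph $G\langle e\rangle$ contains $e$ and has at most $D$ edges. The *spread* $\sigma_D(u)$ is the smallest size of a vertex set of $G\langle u\rangle$ that contains $u$ and is left by at most $4D$ edges of $G\langle u\rangle$. The edge $e$ is *$D$-confined* if it is $D$-weak and at least one of the following holds:

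- (a) $\min\{\sigma_D(u),\sigma_D(v)\}\le k^rD^{\lceil r/2\rceil}$;
- (b) $\sigma_D(u)\,\sigma_D(v)\le k^{2r}D^{r+1}$.

All of this can be read from the view. Restricting a cut of $G$ to a subgraph shows that $e$ is $D$-weak whenever $\lambda_e\le D$, and that
$$u\in S\subseteq V\ \text{ and }\ |\partial S|\le4D\quad\Longrightarrow\quad|S|\ge\sigma_D(u).\tag{3}$$

> **Algorithm 1: LocalSample**
>
> **Input:** an edge $e$ and its view.
> **Output:** whether $e$ is kept, and its weight.
>
> 1. Let $D(e)$ be the least $D\in\{1,2,4,\dots,2^L\}$ such that $e$ is $D$-confined.
> 2. Keep $e$ independently with probability $p_e=\min\{1,2\rho/D(e)\}$, and give it weight $1/p_e$.

Step 1 is well defined: for $D=2^L$, every edge is $D$-weak and every spread is 1.

### 3.1 Counting Confined Edges

Fix $D$ and put $\Delta=8kD$. Let $J$ be a bipartite subgraph of $G$ with sides $V_0,V_1$, with $m>0$ edges and minimum degree at least $\Delta$. Suppose that all edges of $J$ are $D$-weak in $G$, and fix a cut $F_e$ for each. We will show that typical vertices of $J$ have large spread.

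Let $(X_i)_{i\in\mathbb Z}$ be the stationary simple random walk on $J$ with $X_i\in V_{i\bmod2}$. Each step $X_iX_{i+1}$ is a uniformly random edge. The law of the walk is invariant under even shifts and under reflection about any index.

**Lemma 8.** *Let $\Phi$ assign a set of at most $D$ edges to each edge of $J$. Let $W$ have the law of $X$, and let $j\notin\{i,i+1\}$. Let $f$ be a random edge of $J$ that is incident on $W_j$ and depends on $W$ in any way. Then $\Pr[W_iW_{i+1}\in\Phi(f)]\le D/\Delta$.*

*Proof.* For an edge $e'$ and a vertex $z$, we have $\Pr[W_iW_{i+1}=e',\,W_j=z]\le1/(m\Delta)$, because at least one further step is taken to reach $W_j$. The event in the lemma requires $e'\in\Phi(f')$ for some edge $f'$ whose endpoint in $V_{j\bmod 2}$ is $z$. There are at most $mD$ such pairs $(e',z)$. ∎

Write $\mathbf H$ for Shannon entropy, and set $\eta_i=\mathbf H(X_{i+1}\mid X_i,X_{i+r})$. This depends only on the parity of $i$. The next lemma is the key step.

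**Lemma 9.** $\eta_0+\eta_1\le\log(4D)$.

*Proof.* For $r=1$ both terms vanish, so let $r\ge2$. Let $e=X_0X_1$. Obtain $Y$ from $X$ by resampling the coordinates $1-r<i<1$ from their conditional law given the other coordinates. Obtain $Z$ from $Y$ by resampling the coordinates $0<i<r$ in the same way. Both $Y$ and $Z$ have the law of $X$. Also $Y_1=X_1$ and $Z_0=Y_0$.

By the Markov property and reflection, $\mathbf H(Y_0\mid X)=\mathbf H(X_0\mid X_1,X_{1-r})=\eta_1$. Likewise $\mathbf H(Z_1\mid X,Y)=\eta_0$. Hence
$$\mathbf H(Z_0,Z_1\mid X)\ \ge\ \mathbf H(Y_0\mid X)+\mathbf H(Z_1\mid X,Y)=\eta_0+\eta_1.\tag{4}$$

We now show that $Z_0Z_1$ usually lies in $F_e$. Restrict the three walks to the indices $1-r,\dots,r$, and call the step from index 0 to index 1 *central*. In each resampling, the old and new segments form a closed walk of length $2r$ through $X_1$. This closed walk lies in $G\langle e\rangle$, so it crosses $F_e$ an even number of times. The numbers of steps of $X$ and of $Z$ in $F_e$ therefore have the same parity. The central step of $X$ is in $F_e$. So $Z_0Z_1\in F_e$ unless some non-central step of $X$ or $Z$ is in $F_e$.

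Each non-central step lies in $F_e$ with probability at most $D/\Delta$. There are three cases.

- *A step $X_iX_{i+1}$ with $i\ne0$.* Apply Lemma 8 with $\Phi(e')=F_{e'}$ and $f=e$. Take $j=1$ if $i<0$, and $j=0$ if $i>0$.
- *A step $Z_iZ_{i+1}$ with $i<0$.* This step equals $Y_iY_{i+1}$, and $e$ is incident on $Y_1$. Apply Lemma 8 to $Y$ with the same $\Phi$, with $f=e$ and $j=1$.
- *A step $Z_iZ_{i+1}$ with $i>0$.* Let $f=Y_0Y_1$. Given $X_1$, the pair $(X_0,Y_0)$ is independent of $X_r$. The segment $Z_1,\dots,Z_r$ is generated from $Y_0$, $X_r$ and fresh randomness. So, given $f$, this segment is independent of $e$. Let $\Phi(f)$ consist of the $D$ most likely values of $Z_iZ_{i+1}$ given $f$. By the conditional independence, $\Pr[Z_iZ_{i+1}\in F_e]\le\Pr[Z_iZ_{i+1}\in\Phi(f)]$. Since $f$ is incident on $Z_0$, Lemma 8 applies to $Z$ with $j=0$.

It follows that $\Pr[Z_0Z_1\notin F_e]\le4rD/\Delta\le1/(2L)$. The walk $X$ determines $F_e$, and the pair $(Z_0,Z_1)$ takes at most $2^{2L}$ values. Conditioning on whether $Z_0Z_1\in F_e$ gives
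$$\mathbf H(Z_0,Z_1\mid X)\le1+\log D+\frac{2L}{2L}=\log(4D).$$
Together with (4), this proves the lemma. ∎

**Lemma 10.** *We have*
$$\mathbf E\log\sigma_D(X_0)>\log\big(k^rD^{\lceil r/2\rceil}\big)\quad\text{and}\quad\mathbf E\log\big(\sigma_D(X_0)\sigma_D(X_1)\big)>\log\big(k^{2r}D^{r+1}\big).$$

*Proof.* Let $s\in\{0,1\}$. Given $X_s$, the next $r$ steps have entropy at least $r\log\Delta$. By the chain rule and the Markov property,
$$\mathbf H(X_{s+r}\mid X_s)\ \ge\ r\log\Delta-\sum_{i=s}^{s+r-2}\mathbf H(X_{i+1}\mid X_i,X_{s+r}).$$
Since $i+r\ge s+r$, the $i$th summand equals $\mathbf H(X_{i+1}\mid X_i,X_{s+r},X_{i+r})$, which is at most $\eta_i$.

Now condition on $X_s=u$, and let $S$ be a set attaining $\sigma_D(u)$. The next $r$ steps stay in $G\langle u\rangle$. Each step traverses a given directed edge with probability at most $1/\Delta$. So the walk leaves $S$ with probability at most $4rD/\Delta\le1/(2L)$, and $\mathbf H(X_{s+r}\mid X_s=u)\le1+\log\sigma_D(u)+1/2$. Therefore
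$$\mathbf E\log\sigma_D(X_s)\ \ge\ r\log(8kD)-\sum_{i=s}^{s+r-2}\eta_i-\tfrac32.$$

By Lemma 9, the sum for $s=0$ is at most $\lfloor r/2\rfloor\log(4D)$. This gives the first inequality, with slack at least $2r-3/2$. The sums for $s=0$ and $s=1$ add up to $(r-1)(\eta_0+\eta_1)\le(r-1)\log(4D)$. This gives the second inequality, with slack at least $4r-1$. ∎

**Lemma 11 (confined-edge counting).** *An $n$-vertex graph has at most $32kDn$ edges that are $D$-confined.*

*Proof.* Suppose that at least $2\Delta n$ of the $D$-weak edges satisfy (a). Let $A$ be the set of vertices with spread at most $k^rD^{\lceil r/2\rceil}$. Put each vertex of $A$ in $V_0$ independently with probability $1/2$, and put all remaining vertices in $V_1$. Each of the edges has an endpoint in $A$, so it crosses with probability $1/2$. Some outcome therefore has at least $\Delta n$ crossing edges. Repeatedly deleting vertices of degree less than $\Delta$ leaves a nonempty graph $J$ as above, with $V_0\subseteq A$. This contradicts the first inequality of Lemma 10.

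Suppose that at least $2\Delta n$ of the $D$-weak edges satisfy (b). A uniformly random bipartition and the same deletions give a graph $J$ that contradicts the second inequality. So fewer than $4\Delta n=32kDn$ edges are $D$-confined. ∎

### 3.2 Counting Under-Sampled Edges

The next lemma says that there are few edges of low connectivity whose endpoints can only be cut off in large groups.

**Lemma 12.** *Let $\theta>0$ and let $B$ be a set of edges. Suppose that for each $e\in B$, every set $S$ that contains an endpoint of $e$ and has $|\partial S|\le4\lambda_e$ satisfies $|S|\ge\theta\lambda_e$. Then $|B|\le2n/\theta$.*

*Proof.* Assume $B\neq\emptyset$. We maintain a partition of $V$ in which each part $P$ has a label $\ell(P)$. Start with the single part $V$, labeled 0, and process $B$ in non-decreasing order of $\lambda_e$. If both endpoints of $e$ lie in one part $P$, split $P$ along a minimum cut of $G$ containing $e$, and label both new parts $\lambda_e$.

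A split creates at most $\lambda_e$ new edges between parts. It raises the sum of the labels by $2\lambda_e-\ell(P)\ge\lambda_e$. Let $\Lambda$ be the final sum of the labels. At most $\Lambda$ edges join different parts, and they include all of $B$.

Since $\sum_P|\partial P|\le2\Lambda$, the parts with $|\partial P|>4\ell(P)$ have total label at most $\Lambda/2$. Every other part contains an endpoint of an edge $e\in B$ with $\lambda_e=\ell(P)$, so it has at least $\theta\ell(P)$ vertices. Hence $\theta\Lambda/2\le n$, and $|B|\le\Lambda\le2n/\theta$. ∎

Lemma 12 takes the place of the projection counting lemma of [PS14], which does not hold as stated. That lemma bounds by $n^{2\delta/d}$ the number of distinct restrictions of cuts of size at most $\delta$ to the edges of rounded degree $d$. For a power of two $d\ge8$, a chain of $d$ copies of $K_{d+1}$ joined by bridges has $d-1>n^{2/d}$ such restrictions with $\delta=1$. Their $O(n)$ bound on inter-component edges still holds for a large enough sampling constant. By Lemma 12 with $\theta=1$, at most $2n$ edges $uv$ have $\lambda_{uv}\le\min\{\deg u,\deg v\}/5$, and (1) applies with these edges as $B$.

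From now on $G$ is $\lambda$-edge-connected. We use only that $\lambda_e\ge\lambda$ for all edges, so any graph is allowed when $\lambda=1$. Write $T=T(k)$. Let $B$ be the set of edges to which LocalSample assigns $p_e<\min\{1,\rho/\lambda_e\}$.

**Lemma 13.** *We have $|B|\le2T$, and $1/p_e\le T/\rho$ for every $e\in B$. If $T\le\lambda$, then $B=\emptyset$.*

*Proof.* Let $e\in B$ and $D=D(e)/2$. Then $p_e=\rho/D$ and $D>\lambda_e\ge\lambda$. So $e$ is $D$-weak. It is not $D$-confined, so both (a) and (b) fail. Spreads are at most $n$, and hence each endpoint $u$ of $e$ satisfies
$$\frac{\sigma_D(u)}{D}>\max\left\{k^rD^{\lceil r/2\rceil-1},\ \frac{k^{2r}D^{r}}{n}\right\}\ge\frac nT.$$
Using $\sigma_D(u)\le n$ again gives $\lambda<D<T$, which proves the last two claims. By (3), Lemma 12 applies with $\theta=n/T$, which proves the first. ∎

### 3.3 Approximating Large Cuts

The two counts combine into the main upper bound.

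**Theorem 14.** *Let $k\ge rL$ and $0<\epsilon\le1/2$. LocalSample is an $r$-local sampler with budget $O(k\epsilon^{-2}L^3)$. On a $\lambda$-edge-connected $n$-vertex graph, the following hold with probability at least $1-1/n$.*

1. *Every $S\subseteq V$ satisfies $\big|\hat w(\partial S)-|\partial S|\big|\le\epsilon|\partial S|+4T(k)$.*
2. *There are at most $8T(k)$ inter-component edges.*
3. *If $\lambda\ge(n/k^r)^{2/(r+1)}$, then every $S\subseteq V$ satisfies $\hat w(\partial S)\in(1\pm\epsilon)|\partial S|$.*

*Proof.* By Lemma 11, the edges with $D(e)=D$ contribute at most $32kDn\cdot2\rho/D=64\rho kn$ to the expected sample size. There are $L+1$ values of $D$, which gives the budget.

By Lemma 13, $\hat w(B)$ is a sum of independent variables in $[0,T/\rho]$, and its mean is $|B|\le2T$. A Chernoff bound gives $\Pr[\hat w(B)>4T]\le e^{-2\rho/3}$. So with probability at least $1-1/n$, both $\hat w(B)\le4T$ and (1) hold.

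In that case $|\partial S\cap B|$ and $\hat w(\partial S\cap B)$ both lie in $[0,4T]$, and (1) gives the first claim. Under the hypothesis of the third claim, $B=\emptyset$, so that claim is (1) itself.

For the second claim we argue as in [PS14]. A random bipartition of the components of the sample shows that some union $S$ of components has at least half of the inter-component edges in $\partial S$. No edge of $\partial S$ is sampled, so (1) gives $|\partial S|\le2|B|\le4T$. ∎

## 4 MST Filtering via Local Edge-Sampling

This section treats weighted graphs, with ties between weights broken by IDs. Let $F$ be the minimum spanning forest of the sample. An unsampled edge $e$ is *$F$-light* if no path of lighter sampled edges joins its endpoints. Every MST edge is either in $F$ or unsampled and $F$-light.

For a uniform sample of $kn$ out of $m$ edges, Karger, Klein and Tarjan [KKT95] bound the expected number of $F$-light edges by $m/k$. Holm et al. [HKTZZ19] note that their improvement to $O(n/k)$ fails for weighted graphs. The algorithm of [PS14] instead draws separate degree-based samples from about $\sqrt n$ prefixes of the sorted edge list. We draw a single sample, in which each edge is judged within its own prefix.

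Fix $k\ge1$ and $\epsilon=1/2$. Let $G_e$ be the unweighted graph on $V$ formed by $e$ and all lighter edges. Let $\mu_e$ be the smallest size of a cut of $G_e$ containing $e$.

**Definition 15 (prefix-confined edge).** An edge $e$ is *$D$-prefix-confined* if, in the graph $G_e$, it is $D$-weak and one of its endpoints $u$ has $\sigma_D(u)\le k^rD$.

The sampler **PrefixSample** is Algorithm 1 with "prefix-confined" in place of "confined". It is $r$-local. Since different edges are now judged in different graphs, we count them by the vertex-subsampling method of Bodwin and Patel [BP19].

### 4.1 Counting Edges in Prefix Graphs

**Lemma 16.** *At most $120kDn$ edges are $D$-prefix-confined.*

*Proof.* For each such edge $e=uv$, fix a cut $F_e$ and a set $S_e\ni u$ that witness the definition. The *guards* of $e$ are the edges other than $e$ that lie in $F_e$ or leave $S_e$ in $G_e\langle u\rangle$. There are at most $5D$ guards. For each guard choose an endpoint outside $\{u,v\}$, and let $U_e$ be the set of chosen vertices.

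Select each vertex independently with probability $q=1/(20D)$. Say that $e$ *survives* if:

- $u$ and $v$ are selected;
- no vertex of $U_e$ is selected; and
- at most $k^r$ vertices of $S_e\setminus\{u,v\}$ are selected.

By the union bound and Markov's inequality, $e$ survives with probability at least $q^2(1-\frac14-\frac1{20})\ge q^2/2$. If $e$ survives, none of its guards does.

Let $J$ be the graph of surviving edges. A cycle of length at most $2r$ with heaviest edge $e$ lies in $G_e\langle e\rangle$, so it contains a second edge of $F_e$. Hence $J$ has girth greater than $2r$.

Suppose that $J$ has a subgraph of minimum degree at least $k+2$, and let $e=uv$ be the heaviest edge of this subgraph. Consider the non-backtracking walks of length $r$ in the subgraph that start at $u$ with an edge other than $e$. There are more than $k^r$ of them. By the girth bound, they avoid $e$ and end at distinct vertices outside $\{u,v\}$. They lie in $G_e\langle u\rangle$ and use no guard of $e$, so they end in $S_e$. This contradicts the survival of $e$.

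Thus $J$ has at most $k+2\le3k$ edges per selected vertex. If $N$ edges are $D$-prefix-confined, taking expectations gives $Nq^2/2\le3kqn$, that is, $N\le120kDn$. ∎

Now let $B$ be the set of edges to which PrefixSample assigns $p_e<\min\{1,\rho/\mu_e\}$.

**Lemma 17.** $|B|\le2Ln/k^r$.

*Proof.* Let $B_D=\{e\in B:D(e)=2D\}$. At most $L$ of these sets are nonempty; fix one. Every $e\in B_D$ has $\mu_e<D$ and is not $D$-prefix-confined. So both of its endpoints have spread greater than $k^rD$ in $G_e$.

Start with the partition $\{V\}$ and process $B_D$ from heaviest to lightest. If both endpoints of $e$ lie in one part, split that part along a minimum cut of $G_e$ containing $e$, and mark the edges of this cut. If the process ends with $t$ parts, then fewer than $tD$ edges are marked.

An edge of $G_e$ that joins different parts just after $e$ is processed is marked, because it belongs to every prefix graph used so far. In particular, all edges of $B_D$ are marked.

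Let $P$ be a final part, created when the edge $e_P$ was processed. Then $P$ contains an endpoint of $e_P$, and all edges of $G_{e_P}$ leaving $P$ are marked. A marked edge leaves at most two parts. So at least $t/2$ parts $P$ are left by at most $4D$ edges of $G_{e_P}$. By (3), applied in $G_{e_P}$, each of these parts has more than $k^rD$ vertices. Hence $|B_D|\le tD\le2n/k^r$. ∎

### 4.2 Counting Light Edges

It remains to charge the light edges to $B$. We group them by components of the sample, in the spirit of the grouping by Borůvka phases in [PS16].

**Theorem 18.** *Let $k\ge1$.*

1. *PrefixSample is an $r$-local sampler with budget $O(kL^3)$. On every weighted $n$-vertex graph, with probability at least $1-1/n$, it leaves at most $8L^2n/k^r$ unsampled $F$-light edges.*
2. *If $2^L\ge n^4$ and $n\ge(1024k)^r$, then every $r$-local sampler with budget $k$ misses at least $n/(1024k)^r$ MST edges of some $n$-vertex graph, with probability at least $3/4$.*

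*Proof.* The budget follows from Lemma 16 by summing over $D$, as in Theorem 14.

An edge $e$ of a prefix graph $G_f$ has connectivity at least $\mu_e$ in $G_f$. So (1) applies to each $G_f$, with the edges of $B$ as the exceptional set. With probability at least $1-n^22^{-4L}\ge1-1/n$ it holds in all of them, and we assume this.

Call $C\subseteq V$ a *cluster* if it is a component of $\hat G\cap G_f$ for some edge $f$, and let $f(C)$ be the heaviest such $f$. Any two clusters are nested or disjoint. Let $E_C$ be the set of edges of $G_{f(C)}$ leaving $C$. None of them is sampled, so (1) gives
$$|E_C|\le2|E_C\cap B|.\tag{5}$$
For $0\le j<L$, let $\mathcal C_j$ consist of the maximal clusters among those with fewer than $2^{j+1}$ vertices. The members of $\mathcal C_j$ are disjoint, so (5) gives $\sum_{C\in\mathcal C_j}|E_C|\le4|B|$.

Let $e=uv$ be unsampled and $F$-light. Its endpoints lie in distinct components $C_u$ and $C_v$ of $\hat G\cap G_e$. Say that $|C_u|\le|C_v|$ and $2^j\le|C_u|<2^{j+1}$. Let $C$ be the member of $\mathcal C_j$ containing $C_u$. If $C$ contained $v$, it would contain $C_u\cup C_v$, which has at least $2^{j+1}$ vertices. So $v\notin C$. Moreover, $C$ either equals $C_u$ or is formed later, so $e$ belongs to $G_{f(C)}$. Thus $e\in E_C$.

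The number of unsampled $F$-light edges is therefore at most $4L|B|$. Lemma 17 gives the first claim.

For the second claim, give all edges the same weight and apply Theorem 5 with $\lambda=1$. Then $D=1$, so each central bundle of $G^*$ is a bridge. The missed cut consists of at least $n/(1024k)^r$ bridges, and they belong to every spanning tree. ∎
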